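# Second-order optimality conditions for quasilinear elliptic control problems with measurable coefficients on arbitrary bounded open sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study box-constrained distributed control of the equation $-\operatorname{div}[a(x,y)\nabla y]+f(x,y)=u$ with homogeneous Dirichlet conditions. The data are of class $C^2$ in the state and the control, with locally uniform bounds, $a$ is uniformly elliptic, and $f$ is monotone. The set $\Omega\subset\mathbb R^n$, $n\ge2$, is only assumed to be open and bounded, and the matrix $a$ is only measurable in $x$. In this setting we give necessary and sufficient second-order conditions for quadratic growth in $L^2(\Omega)$, for weak and for strong local solutions, and we determine the best growth constant. The main step is the analysis of the linearized state equation, whose drift term can be neither small nor compact. We prove that it is nevertheless uniquely solvable in $H_0^1(\Omega)$, with bounded solutions for data in $L^q(\Omega)$, $q>n/2$.

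**Key words.** optimal control, quasilinear elliptic equation, measurable coefficients, critical drift, strong local solution, second-order optimality conditions

**AMS subject classifications.** 49K20, 35J62, 35B45

## 1. Introduction

We are concerned with the optimal control of the equation

$$
-\operatorname{div}[a(x,y)\nabla y]+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{1.1}
$$

It describes stationary heat flow in a body with temperature-dependent conductivity. In a composite body, the conductivity is in general anisotropic and discontinuous in $x$, and the geometry need not be smooth.

The second-order theory for (1.1) was initiated by Casas and Tröltzsch [6]. Their main result, [6, Theorem 5.2], gives quadratic growth in $L^2(\Omega)$ on an $L^\infty(\Omega)$-neighborhood of a stationary control. It requires positivity of the second derivative on the critical cone and a strengthened Legendre condition. The boundary has to be of class $C^1$, and $a$ has to be scalar and continuous on $\bar\Omega\times\mathbb R$. These hypotheses place the state and the adjoint state in $W^{1,p}(\Omega)$ for some $p>n$, which is used throughout their second-order analysis.

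The theory has since been extended in several directions. Neumann control was treated by Casas and Dhamo [5], and an abstract framework without two-norm discrepancy was given in [7]. Clason, Nhu, and Rösch [8] admit coefficients $a_1(x)+a_2(y)$ with piecewise $C^2$ function $a_2$, for Lipschitz $a_1$ and convex domains in dimensions two and three. For parabolic equations, Bonifacius and Neitzel [3] allow nonsmooth domains and coefficients, but impose $W^{1,p}$-regularity with $p>n$ as a hypothesis. For semilinear equations, Bayen, Bonnans, and Silva [1] characterized quadratic growth at strong local solutions; nonmonotone semilinear equations with singular linearization are considered in the recent paper [16].

To our knowledge, all previous second-order results for (1.1) depend on integrability of the gradient above the dimension. For measurable coefficients and $n\geq3$ this property fails even in the interior; cf. Meyers [13]. On general open sets, the state need not be continuous up to the boundary.

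We show that no regularity of $\partial\Omega$, and no regularity of $a$ in $x$, is needed. Under assumptions (A1)–(A3) below, the best constant of local quadratic growth in $L^2(\Omega)$ at any feasible control is

$$
\min\{\lambda,\mu\}. \tag{1.2}
$$

Here $\lambda$ is the infimum of the second variation over the critical directions of unit norm, and $\mu$ is the constant of pointwise quadratic growth of the Hamiltonian (Theorem 5.1). This yields a necessary and sufficient condition for quadratic growth among all controls whose *states* are close in $L^1(\Omega)$ (Theorem 5.2). In particular, [6, Theorem 5.2] holds on every bounded open set and for measurable matrix coefficients (Corollary 5.3).

The passage from an expansion of the cost to a characterization of growth follows the decomposition idea of [1] and the contradiction argument of [6]. The main new ingredient is the analysis of the linearized operator

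$$
z\mapsto-\operatorname{div}(A\nabla z+zb)+cz,\qquad |b|\le C|\nabla\bar y|,
$$

where $\bar y$ is the reference state. Such operators are known to be invertible without smallness of $b$ if $b\in L^n$ or if $|b|^2$ is in the Stummel–Kato class; see Bottaro and Marina [4] and Mourgoglou [14]. For drifts in weak $L^n$, a sign condition on $\operatorname{div}b$ is used in [12]. None of these properties is available here. Indeed, multiplication by $\nabla\bar y$ need not be compact from $H^1_0(\Omega)$ to $L^2(\Omega)^n$ (Example 2.7). We use instead that $\bar y$, extended by zero, is a difference of two bounded potentials in the whole space.

Section 2 contains the analysis of the state equation. In section 3 we expand the cost functional, and in section 4 we obtain Pontryagin's principle in a quantitative form. The second-order conditions are proved in section 5.

**Notation.** We write $\|\cdot\|_r$ for the $L^r$-norm, $B_r(x)$ for Euclidean balls, and $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1}(\Omega)$ and $H_0^1(\Omega)$. The latter space is normed by $\|\nabla\cdot\|_2$. Subscripts $y$ and $u$ on the data denote partial derivatives. The class $\mathcal M$ consists of the measurable, not necessarily symmetric, matrix fields $A$ with $A\xi\cdot\xi\ge\alpha_0|\xi|^2$ and $|A|\le\Lambda$, where $0<\alpha_0\le\Lambda$. Such fields are extended by $\alpha_0I$ outside $\Omega$, and all other functions by zero.

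## 2. Analysis of the state equation

We make the following assumptions.

**(A1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a nonempty bounded open set, and $n/2<q<\infty$.

**(A2)** The functions $a:\Omega\times\mathbb R\to\mathbb R^{n\times n}$ and $f:\Omega\times\mathbb R\to\mathbb R$ are measurable in $x$ and of class $C^2$ in $y$. They satisfy
$$a(x,y)\xi\cdot\xi\ge\alpha_0|\xi|^2,\qquad f_y\ge0,\qquad a(\cdot,0)\in L^\infty(\Omega)^{n\times n},\qquad f(\cdot,0)\in L^q(\Omega).$$
The derivatives $a_y,a_{yy},f_y,f_{yy}$ are bounded on $\Omega\times[-K,K]$ for every $K>0$.

### 2.1. A linear operator with critical drift

For $A\in\mathcal M$, a measurable vector field $b$, and $0\le c\in L^\infty(\Omega)$, we consider

$$
Tz=-\operatorname{div}(A\nabla z+zb)+cz,\qquad T^*\varphi=-\operatorname{div}(A^\top\nabla\varphi)+b\cdot\nabla\varphi+c\varphi .
$$

**Theorem 2.1.** *Assume* (A1). *Suppose that $|b|\le|\nabla w|$, where $w\in H_0^1(\Omega)$ solves $-\operatorname{div}(A_1\nabla w)=g_1$ with $A_1\in\mathcal M$ and $\|g_1\|_q\le M$. Then the following statements hold with a constant $C$ depending only on $n,q,\alpha_0,\Lambda,M$, and $\operatorname{diam}\Omega$.*

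(i) *$\|zb\|_2\le C\|\nabla z\|_2$ for all $z\in H_0^1(\Omega)$.*

(ii) *$T:H_0^1(\Omega)\to H^{-1}(\Omega)$ is an isomorphism, and $\|T^{-1}\|\le C$.*

(iii) *$\|T^{-1}g\|_\infty+\|(T^*)^{-1}g\|_\infty\le C\|g\|_q$ for all $g\in L^q(\Omega)$.*

(iv) *If $\varphi=(T^*)^{-1}g$ with $g\in L^q(\Omega)$, then $\|z\nabla\varphi\|_2\le C\|g\|_q\|\nabla z\|_2$ for all $z\in H_0^1(\Omega)$.*

The proof is completed in section 2.3. From here through Proposition 2.6 we assume $n\ge3$, and $C$ depends only on $n,\alpha_0,\Lambda,M$. For a function or measure $\nu$ supported in $\bar\Omega$, let

$$
N(\nu)=\sup_{x\in\mathbb R^n}\int|x-\xi|^{2-n}\,d|\nu|(\xi).
$$

The integral is lower semicontinuous in $x$. Hence a bound for almost every $x$ is a bound for $N(\nu)$.

We use the following properties of the fundamental solution $G_A$ of $-\operatorname{div}(A\nabla\cdot)$ in $\mathbb R^n$, for $A\in\mathcal M$; see [10] and [11].

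- $G_A$ is continuous off the diagonal, $G_{A^\top}(x,\xi)=G_A(\xi,x)$, and $C^{-1}|x-\xi|^{2-n}\le G_A(x,\xi)\le C|x-\xi|^{2-n}$.
- $G_A(\cdot,\xi)\in W^{1,1}_{\rm loc}(\mathbb R^n)$ is an $H^1_{\rm loc}$-solution of the homogeneous equation away from $\xi$, and $\|\nabla G_A(\cdot,\xi)\|_{L^1(B_r(\xi))}\le Cr$.
- If $\psi$ is bounded and has compact support, then $G_A\psi=\int G_A(\cdot,\xi)\psi(\xi)\,d\xi$ is a bounded continuous $H^1_{\rm loc}$-solution of $-\operatorname{div}(A\nabla h)=\psi$.

Gradients of $G_A$ refer to the first variable. We also use De Giorgi's estimate [9, Theorem 8.22]: there is $\gamma=\gamma(n,\alpha_0,\Lambda)\in(0,1)$ such that solutions of the homogeneous equation in $B_R$ satisfy $\operatorname{osc}_{B_r}h\le C(r/R)^\gamma\sup_{B_R}|h|$ for $r\le R$.

The next two lemmas are standard.

**Lemma 2.2.** *Let $h\in H^1_{\rm loc}(B)$ be bounded and satisfy $-\operatorname{div}(A\nabla h)\ge0$ in a ball $B$, where $A\in\mathcal M$. Then*

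$$
\|\zeta\nabla h\|_2\le C\,(\operatorname{osc}_Bh)\,\|\nabla\zeta\|_2\qquad\forall\zeta\in H_0^1(B). \tag{2.1}
$$

*Moreover, every function $g$ on $\Omega$ with $N(g)<\infty$ satisfies*

$$
\int|g|\zeta^2\le CN(g)\|\nabla\zeta\|_2^2\quad\forall\zeta\in H_0^1(\Omega),\qquad \|g\|_{H^{-1}}^2\le CN(g)\|g\|_1. \tag{2.2}
$$

*Proof.* It suffices to consider smooth $\zeta$ with compact support. Testing with $(\sup h-h)\zeta^2$ gives (2.1). If $g$ is bounded and $h=G_I|g|$, then $\int|g|\zeta^2=2\int\zeta\nabla h\cdot\nabla\zeta$. So the first inequality of (2.2) follows from (2.1), and for general $g$ by monotone convergence. The second follows from the first by the Cauchy–Schwarz inequality. ∎

**Lemma 2.3.** *Let $b$ be bounded, $N(g)<\infty$, and let $z\in H_0^1(\Omega)$ solve $Tz=g$. Then*

$$
\int(A\nabla z^++z^+b)\cdot\nabla\zeta\le\int|g|\zeta\qquad\text{for all }0\le\zeta\in C_c^\infty(\mathbb R^n).
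$$

*Proof.* Test with $\zeta\min\{z^+/t,1\}\in H_0^1(\Omega)$ and let $t\downarrow0$. The term containing $c$ is nonnegative. The term in which the minimum is differentiated is at least $-\int_{\{0<z<t\}}\zeta|b||\nabla z|$, which tends to zero. ∎

Let $\mathcal B(M)$ be the set of measurable vector fields $b$ such that $|b|\le|\nabla w|$ for some $w\in H_0^1(\Omega)$ solving $-\operatorname{div}(A_1\nabla w)=g_1$, with $A_1\in\mathcal M$ and $N(g_1)\le M$.

**Lemma 2.4.** *For such $w$, there is a nonnegative measure $\nu$ on $\bar\Omega$ with*

$$
|\nabla w(x)|\le\int|\nabla G_{A_1}(x,\xi)|\,d\nu(\xi)\ \text{ a.e.},\qquad N(\nu)+N(|\nabla w|^2)\le C. \tag{2.3}
$$

*Proof.* By Lemma 2.3 applied to $\pm w$, the distributions $\nu_\pm=|g_1|+\operatorname{div}(A_1\nabla w^\pm)$ are nonnegative measures on $\mathbb R^n$ supported in $\bar\Omega$. Take $\psi\in C_c^\infty(\mathbb R^n)$ and $h=G_{A_1^\top}\psi$. Since $h$ is continuous and in $H^1_{\rm loc}$, mollification gives

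$$
\int w^\pm\psi=\int A_1\nabla w^\pm\cdot\nabla h=\int h|g_1|-\int h\,d\nu_\pm .
$$

Thus $0\le w^\pm=G_{A_1}|g_1|-G_{A_1}\nu_\pm$ almost everywhere. It follows that $\|w\|_\infty\le C$, $N(\nu_\pm)\le C$, and $w=G_{A_1}(\nu_--\nu_+)$. By Fubini's theorem, the first assertion holds with $\nu=\nu_++\nu_-$.

Now let $\psi\ge0$, and test the equation for $w$ with $wh$. We obtain

$$
\int hA_1\nabla w\cdot\nabla w+\frac12\int w^2\psi=\int g_1wh\le C\|\psi\|_1 .
$$

The lower bound for $G_{A_1}$ then yields $N(|\nabla w|^2)\le C$. ∎

### 2.2. Pointwise estimates

Suppose for the moment that $b$ is bounded. Then $T^*$ satisfies the weak maximum principle and is an isomorphism [9, Theorems 8.1 and 8.3]. By duality, $T$ is an isomorphism too, and both inverses preserve nonnegativity. They map bounded functions to bounded functions [9, Theorem 8.15]. None of this uses regularity or connectedness of $\Omega$. The point of the next result is that its constant does not depend on $\|b\|_\infty$.

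**Proposition 2.5.** *If $b\in\mathcal B(M)$ is bounded and $g\in L^\infty(\Omega)$, then*

$$
\|T^{-1}g\|_\infty+\|(T^*)^{-1}g\|_\infty\le CN(g).
$$

*Proof.* By positivity and linearity, we may assume $g\ge0$ and $N(g)=1$.

*Step 1: A barrier.* We use an exponential transformation, as is customary for equations with quadratic gradient terms. Set

$$
V=|b|^2+g,\qquad\theta=G_{A^\top}V,\qquad\kappa=4/\alpha_0,\qquad\Theta=2-e^{-\kappa\theta}.
$$

By Lemma 2.4, $0\le\theta\le K$ with $K=K(n,\alpha_0,\Lambda,M)$. Also $1\le\Theta\le2$. Let $\zeta\ge0$ be a bounded $H^1$-function with compact support. Testing the equation for $\theta$ with $\kappa e^{-\kappa\theta}\zeta$ gives

$$
\int A\nabla\zeta\cdot\nabla\Theta\ge\int\kappa e^{-\kappa\theta}(V+4|\nabla\theta|^2)\zeta . \tag{2.4}
$$

Moreover,

$$
|b||\nabla\Theta|\le\kappa e^{-\kappa\theta}\big(\tfrac14|b|^2+|\nabla\theta|^2\big). \tag{2.5}
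$$

Hence $T^*\Theta\ge\kappa e^{-\kappa K}g$ in $\Omega$. The maximum principle yields $0\le(T^*)^{-1}g\le2e^{\kappa K}/\kappa$. It remains to bound $z=T^{-1}g\ge0$.

*Step 2: A Caccioppoli inequality with exponent close to one.* Fix $\sigma\in(0,\frac12]$ with $\sigma(2+1/\alpha_0)\le\kappa e^{-\kappa K}/8$. On $\mathbb R^n$ define

$$
p=1+\sigma,\qquad U=1+\sigma z,\qquad F=\sigma zb,\qquad m(x,r)=\frac1{|B_r|}\int_{B_r(x)}U .
$$

Then $U\ge1$ and $|F|\le U|b|$. By Lemma 2.3 and density,

$$
\int(A\nabla U+F)\cdot\nabla\zeta\le\sigma\int g\zeta \tag{2.6}
$$

for all nonnegative $\zeta\in H^1(\mathbb R^n)$ with compact support.

Take $\zeta=\eta^2U^\sigma\Theta$ with $0\le\eta\in C_c^\infty(\mathbb R^n)$. The right-hand side of (2.6) is at most $2\sigma\int\eta^2U^pV$. On the left-hand side, let $I_1,I_2,I_3$ be the terms in which $U^\sigma$, $\Theta$, and $\eta^2$, respectively, are differentiated. Young's inequality gives

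$$
I_1\ge\frac{\sigma\alpha_0}2\int\eta^2U^{\sigma-1}|\nabla U|^2-\frac\sigma{\alpha_0}\int\eta^2U^pV .
$$

In $I_2$ we write $p\,\eta^2U^\sigma\nabla U=\nabla(\eta^2U^p)-2\eta U^p\nabla\eta$. Using (2.4), (2.5), and $1<p\le2$, we find

$$
\begin{aligned}
I_2&\ge\int\kappa e^{-\kappa\theta}U^p\big(\tfrac14\eta^2V+\eta^2|\nabla\theta|^2-2\Lambda\eta|\nabla\eta||\nabla\theta|\big)\\
&\ge\frac{\kappa e^{-\kappa K}}4\int\eta^2U^pV-\kappa\Lambda^2\int U^p|\nabla\eta|^2 .
\end{aligned}
$$

Finally, $|I_3|\le4\int\eta|\nabla\eta|(\Lambda U^\sigma|\nabla U|+U^pV^{1/2})$. The choice of $\sigma$ and Young's inequality now give

$$
\int\eta^2\big(U^{\sigma-1}|\nabla U|^2+U^pV\big)\le C\int U^p|\nabla\eta|^2 . \tag{2.7}
$$

In particular, $\|\nabla(\eta U^{p/2})\|_2^2\le C\int U^p|\nabla\eta|^2$.

Next we show that

$$
\int_{B_r(x)}U^p\le Cr^n\,m(x,2r)^p . \tag{2.8}
$$

Since (2.7) is invariant under dilations, let $r=1$. Put $\chi=n/(n-2)$ and $\vartheta=(p-1)/(p\chi-1)$. Then
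$$p=\vartheta p\chi+1-\vartheta,\qquad 1-\vartheta=p(1-\vartheta\chi)>0.$$
Choose an integer $k$ with $k-1\ge k\vartheta\chi$, and a cutoff $\eta_0\in C_c^\infty(B_2(x))$ with $0\le\eta_0\le1$ and $\eta_0=1$ on $B_1(x)$. Hölder's inequality, Sobolev's inequality, and (2.7) with $\eta=\eta_0^k$ give

$$
X:=\int\eta_0^{2k-2}U^p\le\Big(\int\eta_0^{2k\chi}U^{p\chi}\Big)^{\vartheta}\Big(\int_{B_2(x)}U\Big)^{1-\vartheta}\le CX^{\vartheta\chi}\Big(\int_{B_2(x)}U\Big)^{1-\vartheta}.
$$

This proves (2.8). Combining (2.7) and (2.8), we obtain

$$
\int_{B_r(x)}\big(U^{\sigma-1}|\nabla U|^2+U^p|b|^2\big)\le Cr^{n-2}m(x,4r)^p . \tag{2.9}
$$

Moreover, if $h$ is a bounded supersolution in $B_{2r}(x)$ for any matrix in $\mathcal M$, then

$$
\int_{B_r(x)}U^j|\nabla h|^2\le C\big(\operatorname{osc}_{B_{2r}(x)}h\big)^2r^{n-2}m(x,4r)^j,\qquad j\in\{0,1,p\}. \tag{2.10}
$$

Indeed, for $j=0$ and $j=p$ apply (2.1) to $\zeta=\eta U^{j/2}$, where $\eta$ is a cutoff between $B_r(x)$ and $B_{2r}(x)$. The case $j=1$ follows by Hölder's inequality.

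*Step 3: The mean values grow slowly.* We claim that

$$
m(x,r)\le C(R/r)^{\gamma/2}m(x,R)\qquad\text{for }0<r\le R. \tag{2.11}
$$

All balls in this step are centered at $x$. Let $0<t\le1/4$, $\psi=|B_{tr}|^{-1}1_{B_{tr}}$, and $h=G_{A^\top}\psi$. Then $0\le h\le C(tr)^{2-n}$ everywhere, $h\le C_0r^{2-n}$ outside $B_{r/2}$, and $\int gh\le C$. The function $h_1=\min\{h,C_0r^{2-n}\}$ is a supersolution that equals $h$ outside $B_{r/2}$.

Let $\eta$ be a cutoff between $B_r$ and $B_{2r}$ with $|\nabla\eta|\le C/r$. We have

$$
m(x,tr)=\int A\nabla(\eta U)\cdot\nabla h=\int A\nabla U\cdot\nabla(\eta h)-\int hA\nabla U\cdot\nabla\eta+\int UA\nabla\eta\cdot\nabla h .
$$

By (2.6), therefore,

$$
m(x,tr)\le C+Cr^{1-n}\int_{B_{2r}}(|\nabla U|+U|b|)+\frac Cr\int_{B_{2r}}U|\nabla h_1|+\int_{B_{2r}}U|b||\nabla h| .
$$

Write $m=m(x,8r)\ge1$. The second term is at most $Cm$ by the Cauchy–Schwarz inequality, (2.9), and $\int_{B_{2r}}U^{1-\sigma}\le Cr^nm^{1-\sigma}$. The third term is at most $Cm$ by (2.10) with $j=1$. By Hölder's inequality, (2.9), and (2.10), the last term is at most

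$$
\Big(\int_{B_{2r}}U^p|\nabla h|^2\Big)^{\frac12}\Big(\int_{B_{2r}}U^p|b|^2\Big)^{\frac{1-\sigma}{2p}}\Big(\int_{B_{2r}}|b|^2\Big)^{\frac\sigma p}\le Ct^{2-n}e(8r)^{\sigma/p}m,
$$

where $e(R)=R^{2-n}\int_{B_R}|b|^2$. Renaming the radii, we have proved

$$
m(x,tR)\le C_1\big(1+t^{2-n}e(R)^{\sigma/p}\big)m(x,R),\qquad0<t\le1/32,
$$

with $C_1$ independent of $t$.

Fix $t$ so small that $2C_1\le t^{-\gamma/2}$. Summing a geometric series under the integral gives
$$\sum_{j\ge0}e(t^jR)\le2N(|b|^2)\le C.$$
Hence $t^{2-n}e(t^jR)^{\sigma/p}>1$ for at most $C$ indices $j$. For these indices we use the trivial bound $m(x,t^{j+1}R)\le t^{-n}m(x,t^jR)$. For all others, $m(x,t^{j+1}R)\le t^{-\gamma/2}m(x,t^jR)$. Multiplying these inequalities proves (2.11).

*Step 4: A weighted estimate for two fundamental solutions.* Let $\xi_1\ne\xi_2$ and $d=|\xi_1-\xi_2|$. Put $k_1=|\nabla G_{A_1}(\cdot,\xi_1)|$ and $k_2=|\nabla G_{A^\top}(\cdot,\xi_2)|$. We prove

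$$
\int_{\mathbb R^n}Uk_1k_2\le C\int_d^\infty m(\xi_2,r)\,r^{1-n}\,dr . \tag{2.12}
$$

Outside $B_{r/8}(\xi_i)$, the fundamental solution with pole $\xi_i$ equals its truncation at a height $Cr^{2-n}$. This truncation is constant near the pole and is a bounded supersolution in $\mathbb R^n$. Thus (2.10) gives, for every $x$ and $r$,

$$
\int_{B_r(x)\setminus B_{r/8}(\xi_i)}Uk_i^2\le Cr^{2-n}m(x,4r). \tag{2.13}
$$

Consider first the shells $S=B_r(\xi_1)\setminus B_{r/2}(\xi_1)$ with $r=2^{-j}d$, $j\ge2$. De Giorgi's estimate and (2.10) yield

$$
\int_SUk_2^2\le Cd^{2(2-n)}(r/d)^{2\gamma}r^{n-2}m(\xi_1,4r).
$$

Together with (2.13) and (2.11), this implies

$$
\int_SUk_1k_2\le Cd^{2-n}(r/d)^\gamma m(\xi_1,4r)\le Cd^{2-n}(r/d)^{\gamma/2}m(\xi_1,d).
$$

We sum over $j$ and use $m(\xi_1,d)\le2^nm(\xi_2,2d)$. The integral over $B_{d/4}(\xi_1)$ is then at most $Cd^{2-n}m(\xi_2,2d)$. The same argument gives this bound for $B_{d/4}(\xi_2)$.

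On the rest of $B_{2d}(\xi_2)$, and on the shells $B_{2^jd}(\xi_2)\setminus B_{2^{j-1}d}(\xi_2)$ with $j\ge2$, estimate (2.13) applies to both factors. Consequently,

$$
\int Uk_1k_2\le C\sum_{j\ge1}(2^jd)^{2-n}m(\xi_2,2^{j+2}d).
$$

Since $m(x,r)\le2^nm(x,r')$ for $r\le r'\le2r$, inequality (2.12) follows.

*Step 5: Conclusion.* Fix $x$ and $r$, and put $h=G_{A^\top}(|B_r|^{-1}1_{B_r(x)})$. As $U-1$ has compact support, (2.6) gives

$$
m(x,r)=1+\int A\nabla U\cdot\nabla h\le C+\int U|b||\nabla h| .
$$

We insert (2.3) and the integral representation of $\nabla h$. By (2.12) and Tonelli's theorem,

$$
m(x,r)\le C+\frac C{|B_r|}\int_{B_r(x)}\int_0^\infty\nu(B_\tau(\xi))\,m(\xi,\tau)\,\tau^{1-n}\,d\tau\,d\xi .
$$

For $\tau\ge r$ we use $B_\tau(\xi)\subset B_{2\tau}(x)$. For $\tau<r$, estimate (2.11) gives $m(\xi,\tau)\le C(r/\tau)m(x,2r)$, while

$$
\frac1{|B_r|}\int_{B_r(x)}\nu(B_\tau(\xi))\,d\xi\le(\tau/r)^n\nu(B_{2r}(x)).
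$$

Hence the range $\tau<r$ contributes at most $Cr^{2-n}\nu(B_{2r}(x))m(x,2r)$. With $\omega(\tau)=\tau^{1-n}\nu(B_\tau(x))$, this is at most $C\int_{2r}^{4r}\omega(\tau)m(x,\tau)\,d\tau$. Altogether,

$$
m(x,r)\le C+C\int_r^\infty\omega(\tau)m(x,\tau)\,d\tau,\qquad\int_0^\infty\omega\le\frac{N(\nu)}{n-2}\le C .
$$

The function $m(x,\cdot)$ is bounded because $z$ is. Gronwall's inequality therefore gives $m(x,r)\le C$ for all $x$ and $r$. Letting $r\downarrow0$, we conclude that $U\le C$ almost everywhere. ∎

### 2.3. Invertibility

**Proposition 2.6.** *Let $n\ge3$ and $b\in\mathcal B(M)$. Then statements* (i) *and* (ii) *of Theorem 2.1 hold. Moreover, $\|T^{-1}g\|_\infty+\|(T^*)^{-1}g\|_\infty\le CN(g)$ for every function $g$ with $N(g)<\infty$.*

*Proof.* Statement (i) follows from (2.2) and (2.3).

Assume first that $b$ is bounded. Define a positive operator on $L^\infty(\Omega)$ by $S\psi=(T^*)^{-1}(|b|^2\psi)$. By Proposition 2.5, $S1\le C$ and $T^{-1}(|b|^2)\le C$. Since $S((\psi-t)^2)\ge0$ for all rational $t$, we have $(S\psi)^2\le(S1)\,S(\psi^2)$. Thus $\varphi=S\psi$ satisfies

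$$
\|b\varphi\|_2^2\le C\int|b|^2S(\psi^2)=C\int T^{-1}(|b|^2)\,|b|^2\psi^2\le C\|b\psi\|_2^2 .
$$

Testing the equation for $\varphi$ with $\varphi$ gives
$$\alpha_0\|\nabla\varphi\|_2^2\le\|b\varphi\|_2(\|\nabla\varphi\|_2+\|b\psi\|_2),$$
so $\|\nabla\varphi\|_2\le C\|b\psi\|_2$. For $z\in H_0^1(\Omega)$, it follows that

$$
\int|b|^2\psi z=\langle Tz,\varphi\rangle\le C\|Tz\|_{H^{-1}}\|b\psi\|_2 .
$$

Taking truncations of $z$ for $\psi$, we obtain $\|zb\|_2\le C\|Tz\|_{H^{-1}}$. Since $\alpha_0\|\nabla z\|_2\le\|Tz\|_{H^{-1}}+\|zb\|_2$, we arrive at

$$
\|\nabla z\|_2\le C\|Tz\|_{H^{-1}} . \tag{2.14}
$$

For general $b$, let $T_k$ be the operator with drift $b1_{\{|b|\le k\}}\in\mathcal B(M)$. By (i) and dominated convergence, $T_kz\to Tz$ in $H^{-1}(\Omega)$ for each $z$. So (2.14) remains valid. It also holds for the drifts $tb$, $0\le t\le1$. The Lax–Milgram theorem and the method of continuity [9, Theorem 5.2] give (ii).

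The identity $T_k^{-1}-T^{-1}=T_k^{-1}(T-T_k)T^{-1}$ shows that $T_k^{-1}g\to T^{-1}g$ in $H_0^1(\Omega)$ for each $g$. Hence $(T_k^*)^{-1}g\rightharpoonup(T^*)^{-1}g$. The bounds of Proposition 2.5 thus pass to the limit for bounded $g$. If only $N(g)<\infty$, the truncations of $g$ converge to $g$ in $H^{-1}(\Omega)$ by (2.2), and the bounds pass to the limit once more. ∎

*Proof of Theorem 2.1.* For $n\ge3$, Hölder's inequality gives $N(g)\le C\|g\|_q$. So (i)–(iii) follow from Proposition 2.6.

For $n=2$ we add a variable. Let $\Omega'=\Omega\times(-2,2)$. Choose $\psi_1\in C_c^\infty(-2,2)$ with $\psi_1=1$ on $[-1,1]$, and $0\neq\psi_0\in C_c^\infty(-1,1)$. A function $g\in L^q(\Omega)$, regarded as a function on $\Omega'$, satisfies

$$
N(g)\le C\sup_{x\in\bar\Omega}\int_\Omega|g(\xi)|\big(1+\big|\log|x-\xi|\big|\big)\,d\xi\le C\|g\|_q . \tag{2.15}
$$

The function $w(x)\psi_1(t)$ solves the equation with matrix $\operatorname{diag}(A_1,1)$ and right-hand side $g_1\psi_1-w\psi_1''$. Here $\|w\|_q\le C\|\nabla w\|_2\le C$. After adjusting the constants, Proposition 2.6 therefore applies on $\Omega'$ to the operator $T'$ with coefficients $\operatorname{diag}(A,1)$, $(b,0)1_{\{|t|<1\}}$, and $c$.

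Applied to $z\psi_0$, it first gives (i). Since

$$
T'(z\psi_0)=(Tz)\psi_0-z\psi_0'',\qquad (T')^*(\varphi\psi_0)=(T^*\varphi)\psi_0-\varphi\psi_0'', \tag{2.16}
$$

it also gives $\|\nabla z\|_2\le C(\|Tz\|_{H^{-1}}+\|z\|_2)$.

We remove the last term by a logarithmic estimate as in Boccardo [2]. Let $k>\|Tz\|_{H^{-1}}$. Testing with $z/(k+|z|)$ yields

$$
\alpha_0\|\nabla\log(1+|z|/k)\|_2\le\|b\|_2+1\le C .
$$

Thus $|\{|z|>jk\}|\le C\log^{-2}(1+j)$ for $j\ge1$. The embedding $H_0^1(\Omega)\subset L^4(\Omega)$ then gives

$$
\|z\|_2\le Cjk+C\log^{-1/2}(1+j)\,\|\nabla z\|_2 .
$$

Fix $j$ large and let $k\downarrow\|Tz\|_{H^{-1}}$. We obtain (2.14), and (ii) follows by the method of continuity. For $g\in L^q(\Omega)$, the functions $T^{-1}g$ and $(T^*)^{-1}g$ are bounded by $C\|g\|_q$ in $H_0^1(\Omega)$, hence in $L^q(\Omega)$. Now (iii) follows from (2.15), (2.16), and Proposition 2.6.

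To prove (iv) in any dimension, test $T^*\varphi=g$ with $\varphi z^2$, where $z\in C_c^\infty(\Omega)$. This gives

$$
\alpha_0\|z\nabla\varphi\|_2^2\le\|\varphi\|_\infty\Big(\big(2\Lambda\|\nabla z\|_2+\|zb\|_2\big)\|z\nabla\varphi\|_2+\int|g|z^2\Big).
$$

By Sobolev's inequality, $\int|g|z^2\le C\|g\|_q\|\nabla z\|_2^2$. The assertion follows from (i), (iii), and density. ∎

**Example 2.7.** Multiplication by the drift need not be compact. Let $n\ge3$, $x_j=2^{-j}e_1$, $r_j=2^{-5j}$, and

$$
\Omega=B_1(0)\setminus\Big(\{0\}\cup\bigcup_{j\ge2}\bar B_{r_j}(x_j)\Big).
$$

Let $w\in H_0^1(\Omega)$ solve $-\Delta w=2n$. Since a point has zero capacity, comparison gives

$$
1\ge w(x)\ge1-|x|^2-\sum_{j\ge2}(r_j/|x-x_j|)^{n-2}.
$$

Hence $w\ge1/3$ on $\partial B_{4r_j}(x_j)$, whereas $w=0$ on $\partial B_{r_j}(x_j)$.

Take $\eta\in C_c^\infty(B_8(0))$ with $\eta=1$ on $B_4(0)$, and set $z_j=r_j^{1-n/2}w\,\eta((\cdot-x_j)/r_j)$. This sequence is bounded in $H_0^1(\Omega)$ by (2.3) and tends to zero in $L^2(\Omega)$. However,

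$$
\|z_j\nabla w\|_2^2\ge\tfrac14r_j^{2-n}\int_{B_{4r_j}(x_j)}|\nabla(w^2)|^2\ge c_n>0 .
$$

So $z\mapsto z\nabla w$ is not compact, and in particular $\nabla w\notin L^n(\Omega)^n$. For $a(y)=2+\arctan y$, $f=0$, and $u=2n$, the state is given by $\int_0^ya=w$. The modulus of the drift $a'(y)\nabla y$ is then comparable to $|\nabla w|$.

### 2.4. The control-to-state mapping

**Theorem 2.8.** *Assume* (A1) *and* (A2). *For every $u\in L^q(\Omega)$, equation* (1.1) *has a unique solution $y_u\in H_0^1(\Omega)\cap L^\infty(\Omega)$. If $u$ and $\bar u$ range over a bounded subset of $L^q(\Omega)$, then the states are bounded in this space, and*

$$
\|\nabla(y_u-y_{\bar u})\|_2\le C\|u-\bar u\|_{H^{-1}},\qquad\|y_u-y_{\bar u}\|_\infty\le C\|u-\bar u\|_q . \tag{2.17}
$$

*Proof.* Existence is obtained as in [6, Theorem 2.2]. Truncate the second argument of $a$ and $f$ at $\pm K$. The truncated equation has a solution by Schauder's theorem. Stampacchia's method [15] and the monotonicity of $f$ give
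$$\|y\|_\infty+\|\nabla y\|_2\le C\|u-f(\cdot,0)\|_q,$$
with $C$ independent of $K$. For large $K$, this solution solves (1.1). The argument uses only the Sobolev and Rellich embeddings for $H_0^1(\Omega)$, which hold on every bounded open set.

Let $y$ and $\bar y$ be bounded solutions for $u$ and $\bar u$. For a function $g(x,y)$ we write

$$
g^{[1]}=\int_0^1g_y(\cdot,\bar y+t(y-\bar y))\,dt,\qquad g^{[2]}=2\int_0^1(1-t)g_{yy}(\cdot,\bar y+t(y-\bar y))\,dt .
$$

Then $z=y-\bar y$ satisfies

$$
T_uz:=-\operatorname{div}\big[a(\cdot,y)\nabla z+z\,a^{[1]}\nabla\bar y\big]+f^{[1]}z=u-\bar u . \tag{2.18}
$$

Theorem 2.1 applies with $A_1=a(\cdot,\bar y)$ and with $w$ a constant multiple of $\bar y$. It gives uniqueness and (2.17). ∎

From now on $\bar u\in L^\infty(\Omega)$ is fixed and $\bar y=y_{\bar u}$. We put

$$
\bar Tz=-\operatorname{div}\big[a(\cdot,\bar y)\nabla z+z\,a_y(\cdot,\bar y)\nabla\bar y\big]+f_y(\cdot,\bar y)z,\qquad z_v=\bar T^{-1}v .
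$$

**Proposition 2.9.** *Let $\{u_k\}$ be bounded in $L^\infty(\Omega)$, and suppose that*

$$
0<\rho_k:=\|u_k-\bar u\|_2\to0,\qquad v_k:=(u_k-\bar u)/\rho_k\rightharpoonup v\ \text{ in }L^2(\Omega). \tag{2.19}
$$

*Then $z_k:=(y_{u_k}-\bar y)/\rho_k\to z_v$ strongly in $H_0^1(\Omega)$.*

*Proof.* By (2.18),
$$z_k-z_v=T_{u_k}^{-1}\big[(v_k-v)+(\bar T-T_{u_k})z_v\big].$$
The inverses are uniformly bounded by Theorem 2.1, and $v_k\to v$ in $H^{-1}(\Omega)$. By (2.17), the functions $a(\cdot,y_{u_k})$, $a^{[1]}$, and $f^{[1]}$ converge boundedly and in measure to their values at $\bar y$. Since $z_v\nabla\bar y\in L^2(\Omega)^n$, dominated convergence gives $(\bar T-T_{u_k})z_v\to0$ in $H^{-1}(\Omega)$. ∎

## 3. The control problem

Given $\alpha,\beta\in L^\infty(\Omega)$ with $\alpha\le\beta$, we consider

$$
\min J(u)=\int_\Omega L(x,y_u,u)\,dx,\qquad u\in\mathcal U_{\rm ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\}. \tag{P}
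$$

In the rest of the paper we assume (A1), (A2), and the following.

**(A3)** $L$ is measurable in $x$ and of class $C^2$ in $(y,u)$. We have $L(\cdot,0,0)\in L^1(\Omega)$, $L_u(\cdot,0,0)\in L^2(\Omega)$, and $L_y(\cdot,0,0)\in L^q(\Omega)$. The Hessian $D^2_{(y,u)}L$ is bounded on $\Omega\times[-K,K]^2$ for every $K>0$.

Let $\bar u\in\mathcal U_{\rm ad}$. By Theorem 2.1, the adjoint state $\bar\varphi=(\bar T^*)^{-1}L_y(\cdot,\bar y,\bar u)$ belongs to $H_0^1(\Omega)\cap L^\infty(\Omega)$, and

$$
\|z\nabla\bar y\|_2+\|z\nabla\bar\varphi\|_2\le C\|\nabla z\|_2\qquad\forall z\in H_0^1(\Omega). \tag{3.1}
$$

The Hamiltonian is $H(x,y,u,\varphi)=L(x,y,u)+\varphi\,[u-f(x,y)]$. A bar on its derivatives indicates evaluation at $(x,\bar y(x),\bar u(x),\bar\varphi(x))$. We introduce the Weierstrass function

$$
E(x,s)=H(x,\bar y(x),s,\bar\varphi(x))-H(x,\bar y(x),\bar u(x),\bar\varphi(x))
$$

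and, for $h\in L^2(\Omega)$, the second variation

$$
Q(h)=\int_\Omega\bar H_{uu}h^2+Q_0(h),
$$

where

$$
Q_0(h)=\int_\Omega\Big\{\bar H_{yy}z_h^2+2\bar H_{yu}z_hh-\big[2z_h\,a_y(\cdot,\bar y)\nabla z_h+z_h^2\,a_{yy}(\cdot,\bar y)\nabla\bar y\big]\cdot\nabla\bar\varphi\Big\}.
$$

By (3.1), $Q$ is a bounded quadratic form on $L^2(\Omega)$. The map $h\mapsto z_h$ is compact from $L^2(\Omega)$ to $H_0^1(\Omega)$, so $Q_0$ is weakly sequentially continuous.

Under the hypotheses of [6], $Q(h)=J''(\bar u)h^2$ by [6, Theorem 3.2]. We do not claim that the control-to-state mapping is of class $C^2$ in our setting. The following expansion replaces this property.

**Proposition 3.1.** *For $u\in\mathcal U_{\rm ad}$, let $R(u)=J(u)-J(\bar u)-\int_\Omega E(x,u(x))\,dx$. Let $\{u_k\}\subset\mathcal U_{\rm ad}$.*

(i) *If $y_{u_k}\to\bar y$ in $L^1(\Omega)$, then $R(u_k)\to0$.*

(ii) *If* (2.19) *holds, then $2R(u_k)/\rho_k^2\to Q_0(v)$.*

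*Proof.* Let $z=y_u-\bar y$. Subtract the state equations, test with $\bar\varphi$, and use the adjoint equation. This gives

$$
\int L_y(\cdot,\bar y,\bar u)z=\langle\bar Tz,\bar\varphi\rangle=\int\bar\varphi(u-\bar u)-\int\big[z\,a^{[1]}\nabla z+\tfrac12z^2a^{[2]}\nabla\bar y\big]\cdot\nabla\bar\varphi-\frac12\int\bar\varphi f^{[2]}z^2 .
$$

Form $L^{[2]}$ from the function $(x,y)\mapsto L(x,y,u(x))$, and put $\ell=\int_0^1L_{yu}(\cdot,\bar y,\bar u+t(u-\bar u))\,dt$. Taylor's formula for $L$ then yields the identity

$$
2R(u)=\int\Big\{(L^{[2]}-\bar\varphi f^{[2]})z^2+2\ell z(u-\bar u)-\big[2z\,a^{[1]}\nabla z+z^2a^{[2]}\nabla\bar y\big]\cdot\nabla\bar\varphi\Big\}. \tag{3.2}
$$

The coefficients $L^{[2]},f^{[2]},\ell,a^{[1]},a^{[2]}$ are bounded uniformly in $u\in\mathcal U_{\rm ad}$.

In case (i), the differences $z$ are bounded in $H_0^1(\Omega)\cap L^\infty(\Omega)$ and tend to zero in measure. Hence $z$, $z\nabla\bar y$, and $z\nabla\bar\varphi$ tend to zero in $L^2$, and (3.2) gives the claim.

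In case (ii), divide (3.2) by $\rho_k^2$. By Proposition 2.9 and (3.1), the functions $z_k$, $\nabla z_k$, $z_k\nabla\bar y$, and $z_k\nabla\bar\varphi$ converge strongly in $L^2$. The coefficients converge boundedly and in measure to those of $Q_0$. The only weakly convergent factor is $v_k$, and it occurs linearly. So we may pass to the limit. ∎

## 4. Pontryagin's principle

For $0<\varepsilon\le\infty$, define

$$
I_\varepsilon(x)=\{s\in[\alpha(x),\beta(x)]:|s-\bar u(x)|\le\varepsilon\},\qquad\mathcal U_\varepsilon=\{u\in\mathcal U_{\rm ad}:\|u-\bar u\|_\infty\le\varepsilon\}.
$$

The growth constant $\mu_\varepsilon\in[-\infty,\infty]$ of the Hamiltonian is the supremum of all real $m$ such that

$$
E(x,s)\ge\frac m2|s-\bar u(x)|^2\qquad\forall s\in I_\varepsilon(x),\ \text{for a.e. }x\in\Omega. \tag{4.1}
$$

We use the conventions $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. For feasible $u\ne\bar u$, we write

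$$
D(u)=\frac{2\,[J(u)-J(\bar u)]}{\|u-\bar u\|_2^2}.
$$

**Proposition 4.1.** *For every real $m>\mu_\varepsilon$, there are $u_k\in\mathcal U_\varepsilon\setminus\{\bar u\}$ with $u_k\to\bar u$ in $L^2(\Omega)$ and $\limsup_k D(u_k)\le m$.*

*Proof.* For rational $t\in[0,1]$, consider the control $(1-t)\min I_\varepsilon+t\max I_\varepsilon$. The values of these countably many controls at $x$ are dense in $I_\varepsilon(x)$, and $E(x,\cdot)$ is continuous. Since (4.1) fails, one of these controls, say $\hat u$, satisfies
$$E(x,\hat u)<\tfrac m2|\hat u-\bar u|^2$$
on a set $F$ of positive measure. In particular, $\hat u\ne\bar u$ on $F$.

Choose $F_k\subset F$ with $0<|F_k|\to0$. Let $u_k=\hat u$ on $F_k$ and $u_k=\bar u$ elsewhere. The normalized differences $v_k$ have norm one and vanish outside $F_k$, so $v_k\rightharpoonup0$. By Proposition 3.1(ii),
$$D(u_k)\le m+2R(u_k)/\rho_k^2\to m. \qquad ∎$$

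**Corollary 4.2.** *If $\bar u$ minimizes $J$ on $\mathcal U_\varepsilon$, then $\mu_\varepsilon\ge0$. That is, for almost every $x$, the value $\bar u(x)$ minimizes $H(x,\bar y(x),\cdot,\bar\varphi(x))$ on $I_\varepsilon(x)$.*

*Proof.* Otherwise, apply Proposition 4.1 with $\mu_\varepsilon<m<0$. ∎

## 5. Second-order optimality conditions

As in [6], the critical cone $C_{\bar u}$ consists of all $h\in L^2(\Omega)$ such that, almost everywhere,

$$
h\ge0\ \text{ where }\bar u=\alpha,\qquad h\le0\ \text{ where }\bar u=\beta,\qquad h=0\ \text{ where }\bar H_u\ne0 .
$$

It is closed and convex. Its elements vanish outside $\Omega_0=\{\bar H_u=0,\ \alpha<\beta\}$. We put

$$
\lambda=\inf\{Q(h):h\in C_{\bar u},\ \|h\|_2=1\}.
$$

For $0<\varepsilon\le\infty$, the best constant of local quadratic growth is

$$
\delta_\varepsilon=\lim_{r\downarrow0}\ \inf\{D(u):u\in\mathcal U_\varepsilon\setminus\{\bar u\},\ \|y_u-\bar y\|_1\le r\}. \tag{5.1}
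$$

The choice $\varepsilon=\infty$ corresponds to strong local solutions. For weak local solutions we use

$$
\delta_0=\lim_{\varepsilon\downarrow0}\ \inf\{D(u):u\in\mathcal U_\varepsilon\setminus\{\bar u\}\},\qquad\mu_0=\sup_{\varepsilon>0}\mu_\varepsilon .
$$

**Theorem 5.1.** *Under* (A1)–(A3), *every $\bar u\in\mathcal U_{\rm ad}$ satisfies*

$$
\delta_\varepsilon=\min\{\lambda,\mu_\varepsilon\}\qquad\text{for all }0\le\varepsilon\le\infty. \tag{5.2}
$$

*For $\varepsilon>0$, the value of* (5.1) *is unchanged if $\|y_u-\bar y\|_1$ is replaced by $\|y_u-\bar y\|_\infty$, by $\|\nabla(y_u-\bar y)\|_2$, or by $\|u-\bar u\|_2$.*

*Proof.* Let $\varepsilon>0$ in the first three steps.

*Step 1: The upper bound.* Proposition 4.1 and (2.17) give $\delta_\varepsilon\le\mu_\varepsilon$.

Let $h\in C_{\bar u}$ with $\|h\|_2=1$. Let $h_j$ equal $h$ on the set $\{|h|\le j,\ \alpha\le\bar u+h/j\le\beta\}$ and zero elsewhere. Then $h_j\to h$ in $L^2(\Omega)$ and $\bar H_uh_j=0$. Also $\bar u+th_j\in\mathcal U_\varepsilon$ for small $t>0$. For large $j$, Taylor's formula for $E$ and Proposition 3.1(ii) yield

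$$
\lim_{t\downarrow0}D(\bar u+th_j)=Q(h_j)/\|h_j\|_2^2 .
$$

Letting $j\to\infty$, we obtain $\delta_\varepsilon\le Q(h)$. Hence $\delta_\varepsilon\le\lambda$.

*Step 2: Preparation of the lower bound.* There is nothing to prove if $\mu_\varepsilon=-\infty$. Otherwise, fix a real number $m<\min\{\lambda,\mu_\varepsilon\}$, so that (4.1) holds. Letting $s\to\bar u(x)$ in (4.1), we get

$$
\bar H_u(x)(s-\bar u(x))\ge0\quad\forall s\in[\alpha(x),\beta(x)],\ \text{for a.e. }x\in\Omega, \tag{5.3}
$$

and

$$
\bar H_{uu}\ge m\quad\text{a.e. in }\Omega_0 . \tag{5.4}
$$

Suppose that $\delta_\varepsilon<m$. Then there are $m'<m$ and $u_k\in\mathcal U_\varepsilon\setminus\{\bar u\}$ such that $y_{u_k}\to\bar y$ in $L^1(\Omega)$ and $D(u_k)\le m'$. With $\rho_k=\|u_k-\bar u\|_2$, inequality (4.1) gives
$$D(u_k)\ge m+2R(u_k)/\rho_k^2.$$
By Proposition 3.1(i), this forces $\rho_k\to0$. After passing to a subsequence, (2.19) holds and $u_k\to\bar u$ almost everywhere.

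*Step 3: The contradiction.* Set

$$
\omega_k=2\int_0^1(1-t)L_{uu}(\cdot,\bar y,\bar u+t(u_k-\bar u))\,dt .
$$

These functions are uniformly bounded and converge to $\bar H_{uu}$ almost everywhere. We have

$$
D(u_k)=\frac2{\rho_k}\int\bar H_uv_k+\int\omega_kv_k^2+\frac{2R(u_k)}{\rho_k^2}.
$$

The last two terms are bounded, and $\bar H_uv_k\ge0$ by (5.3). Hence $\int\bar H_uv_k\to0$. The sign conditions on $v_k$ and on $\bar H_uv_k$ pass to the weak limit. Therefore $\bar H_uv=0$ almost everywhere, and $v\in C_{\bar u}$.

On $\Omega_0$ we have $\omega_k\ge m$. This follows from (4.1) where $u_k\ne\bar u$, and from (5.4) where $u_k=\bar u$. Using (4.1) on the complement of $\Omega_0$, together with $\|v_k\|_2=1$, we find

$$
D(u_k)\ge m+\int_{\Omega_0}(\omega_k-m)v_k^2+\frac{2R(u_k)}{\rho_k^2}.
$$

The functions $(\omega_k-m)^{1/2}v_k$ converge weakly in $L^2(\Omega_0)$ to $(\bar H_{uu}-m)^{1/2}v$, and $v$ vanishes outside $\Omega_0$. Weak lower semicontinuity of the norm and Proposition 3.1(ii) give

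$$
m'\ge\liminf_kD(u_k)\ge m+Q(v)-m\|v\|_2^2\ge m .
$$

The last inequality holds because $v\in C_{\bar u}$ and $m<\lambda$. This contradiction proves (5.2) for $\varepsilon>0$.

*Step 4: The remaining assertions.* Convergence in any of the three other distances implies convergence of the states in $L^1(\Omega)$. So the lower bound persists. The controls used in Step 1 are uniformly bounded and converge in $L^2(\Omega)$, hence in $L^q(\Omega)$. By (2.17), they converge in all these distances, so the upper bound persists too.

Finally, (2.17) gives
$$\inf_{\mathcal U_\varepsilon\setminus\{\bar u\}}D\le\delta_\varepsilon\le\delta_0\qquad\text{for every }\varepsilon>0.$$
Letting $\varepsilon\downarrow0$ proves (5.2) for $\varepsilon=0$. ∎

In particular, a local solution of (P) in the sense of $L^\infty(\Omega)$ satisfies $Q\ge0$ on $C_{\bar u}$. We now characterize quadratic growth.

**Theorem 5.2.** *Assume* (A1)–(A3). *For $\bar u\in\mathcal U_{\rm ad}$ and $0<\varepsilon\le\infty$, the following statements are equivalent.*

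(a) *Inequality* (4.1) *holds for some $m>0$, and $Q(h)>0$ for all $h\in C_{\bar u}\setminus\{0\}$.*

(b) *There are $\delta,r>0$ such that*

$$
J(u)\ge J(\bar u)+\frac\delta2\|u-\bar u\|_2^2\qquad\text{for all }u\in\mathcal U_\varepsilon\text{ with }\|y_u-\bar y\|_1\le r .
$$

*In this case, every positive $\delta<\min\{\lambda,\mu_\varepsilon\}$ is admissible in* (b) *for a suitable $r$, and no $\delta>\min\{\lambda,\mu_\varepsilon\}$ is.*

*Proof.* By Theorem 5.1, it only remains to show that (a) implies $\lambda>0$. We may assume $C_{\bar u}\ne\{0\}$. Take a minimizing sequence $\{h_k\}$ for $\lambda$ with $h_k\rightharpoonup h\in C_{\bar u}$. By (5.4) and the weak continuity of $Q_0$,

$$
\lambda=\lim_k\Big(m+\int_{\Omega_0}(\bar H_{uu}-m)h_k^2+Q_0(h_k)\Big)\ge Q(h)+m(1-\|h\|_2^2).
$$

The right-hand side is positive both for $h=0$ and for $h\ne0$. ∎

The next result contains [6, Theorem 5.2], without its hypotheses on the boundary and on the continuity of $a$. The additional assumption on $L_{uu}$ follows from assumption (A6) of [6].

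**Corollary 5.3.** *Assume* (A1)–(A3). *Suppose also that $L_{uu}(x,\bar y(x),\cdot)$ is uniformly continuous on bounded intervals, uniformly in $x$. Let $\bar u\in\mathcal U_{\rm ad}$ satisfy the first-order condition* (5.3), *and suppose that for some $\mu,\tau>0$,*

$$
Q(h)>0\quad\forall h\in C_{\bar u}\setminus\{0\},\qquad\bar H_{uu}\ge\mu\quad\text{a.e. in }\{|\bar H_u|\le\tau\}. \tag{5.5}
$$

*Then there are $\varepsilon,\delta>0$ such that $J(u)\ge J(\bar u)+\frac\delta2\|u-\bar u\|_2^2$ for all $u\in\mathcal U_\varepsilon$. If $\operatorname{ess\,inf}(\beta-\alpha)>0$, then conversely this growth property implies* (5.3), *and* (5.5) *for some $\mu,\tau>0$.*

*Proof.* Uniformly in $x$, we have

$$
E(x,\bar u+t)=\bar H_ut+\tfrac12\bar H_{uu}t^2+o(t^2)\qquad\text{as }t\to0. \tag{5.6}
$$

For feasible increments $t$, condition (5.3) gives $\bar H_ut=|\bar H_u||t|$. Where $|\bar H_u|\le\tau$, the expression (5.6) is at least $\mu t^2/4$ for small $|t|$. Elsewhere it is at least $\tau|t|-Ct^2$, which gives the same bound for small $|t|$. Thus $\mu_\varepsilon>0$ for small $\varepsilon$. Theorem 5.2 and (2.17) give the assertion after reducing $\varepsilon$.

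Conversely, growth implies statement (a) of Theorem 5.2, and hence (5.3). Choose a finite $t_0$ with $0<t_0\le\min\{\varepsilon,\frac12\operatorname{ess\,inf}(\beta-\alpha)\}$, so small that the remainder in (5.6) is at most $mt_0^2/8$ in modulus for $|t|=t_0$. At almost every point, one of the increments $\pm t_0$ is feasible. Then (4.1) gives $\bar H_{uu}\ge m/2$ wherever $|\bar H_u|\le mt_0/8$. ∎

**Remark 5.4.** For the usual cost $L(x,y,u)=L_0(x,y)+\frac N2u^2$ with $N>0$, condition (5.3) implies $\mu_\infty\ge N$. A stationary control is therefore a strong local solution with quadratic growth in $L^2(\Omega)$ if and only if $Q>0$ on $C_{\bar u}\setminus\{0\}$. Our results concern growth in $L^2(\Omega)$. They do not address the weaker growth conditions that are appropriate for bang-bang controls.
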